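\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\twonorm}[1]{\lVert #1 \rVert_2}
\newcommand{\pnorm}[1]{\lVert #1 \rVert_{\star}}

\title{Distribution-Free Multitask Representation Learning\\ in Quasi-Polynomial Time}
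\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider classification tasks that are each linearly separable with margin $\gamma$ in an unknown shared representation of dimension $k$. Given enough tasks, about $k/\epsilon$ examples per task are known to suffice for error $\epsilon$. For arbitrary input distributions, however, this rate has been attained only by exhaustive search, which takes time exponential in the input dimension or in $1/\gamma^2$. We attain it in quasi-polynomial time. For a linear representation, our algorithm takes $n$ examples from each of $T$ tasks and has average error at most $k/n + M/T$, where $M = \exp(O(k^3\log^2(2k/\gamma)))$. Its time per task is polynomial in $M$, $n^k$ and the input dimension. Every task may have its own input distribution. The method also metalearns from $k+1$ examples per training task, and it remains quasi-polynomial when the representation is a ReLU network of constant depth and polylogarithmic width. The algorithm does not recover the representation. It runs a kernel Perceptron that learns, for any $k+1$ points, one labeling that the tasks do not produce.
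\end{abstract}

\section{Introduction}

Related prediction tasks can often be solved from the same few features. A learner who finds these features by pooling data across tasks needs only a handful of examples for each further task. In the basic model of this phenomenon there is an unknown map $\phi$ from $\R^d$ to $\R^k$, with $k \ll d$, and each task is a halfspace applied to $\phi(x)$.

The statistical theory of this model begins with Baxter \cite{Baxter00}; see also \cite{MPR16}. For linear $\phi$, Aliakbarpour et al.\ \cite{ABBSSU24} showed that $\tilde{O}(k/\epsilon)$ examples per task suffice under arbitrary distributions, once there are enough tasks. They also showed that a representation for future tasks can be learned from just $k+2$ examples per training task, where the halfspaces are affine. These results rest on empirical risk minimization over $\phi$, which is a non-convex problem.

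The efficient algorithms in the literature need further assumptions. Balcan, Blum and Vempala \cite{BBV15} require every input distribution to be isotropic and log-concave. Spectral methods are analyzed for regression with well-behaved covariates \cite{TJJ21}. The guarantees for trace-norm regularization \cite{PM13} improve on separate learning only when the input covariance has small operator norm. Bairaktari et al.\ \cite{BBTUZ23} drew attention to the lack of algorithms for classification under general distributions, and gave one for the case where $\phi$ selects $k$ input coordinates. The case of a general linear map remained open.

We study this problem under a margin condition. Let $\calX$ be the Euclidean unit ball of $\R^d$. A task is a distribution $\calD$ on $\calX \times \{\pm 1\}$, and $\err_{\calD}(h) := \Pr_{(x,y) \sim \calD}(h(x) \neq y)$.

\begin{definition}[Multitask learning with a shared representation]\label{def:model}
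Let $\phi$ map $\calX$ into the unit ball of $\R^k$. Let $0 < \gamma \leq 1$ and $1 \leq \beta \leq 1/\gamma$. A task $\calD$ has \emph{margin $\gamma$ and spread $\beta$} over $\phi$ if there is $v \in \R^k$ with $\twonorm{v} \leq 1$ such that almost surely
\begin{equation}\label{eq:margin}
\gamma \leq y \inner{v}{\phi(x)} \leq \beta\gamma .
\end{equation}
An adversary chooses $\phi$ and such tasks $\calD_1, \dots, \calD_T$. The learner knows $k$, receives $n$ independent examples from each task, and outputs classifiers $h_1, \dots, h_T$. Its \emph{average error} is $\frac{1}{T}\sum_{t} \E[\err_{\calD_t}(h_t)]$.
\end{definition}

For $\beta = 1/\gamma$ the upper bound in \eqref{eq:margin} holds automatically, and only the usual margin condition remains. This is our default. We keep track of $\beta$ because the running time improves when it is small. The vector $v$ and the input distribution may change arbitrarily from task to task.

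Suppose that $\phi(x) = Bx$ for a matrix $B$ of operator norm at most one. There are two baselines. Learning each task separately takes polynomial time, but needs on the order of $\min\{d, 1/\gamma^2\}/\epsilon$ examples per task. Searching over $B$, after a random projection if that helps, needs only $\tilde{O}(k/\epsilon)$ examples per task, but takes time $\exp(\tilde{O}(k \min\{d, 1/\gamma^2\}))$. The question is whether the second sample size can be had without the exponential search. To our knowledge this was open even for $k=2$.

\subsection{Main results}

We show that it can.

\begin{theorem}[Theorem~\ref{thm:main} and Corollary~\ref{cor:linear}, informal]\label{thm:informal}
If $\phi$ is linear, then Algorithm~\ref{alg:main} has average error at most
\[
\frac{k}{n} + \frac{M}{T}, \qquad \text{where } M = (2k/\gamma)^{O(k^3 \log(2k\beta))}.
\]
It takes time $\poly(M, n^k, d)$ per task and per prediction.
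\end{theorem}

The term $k/n$ is the minimax rate, up to a constant, for a class of VC dimension $k$ \cite{HLW94}. It is therefore what the learner would pay if it were given $\phi$. Not knowing $\phi$ adds at most $M$ to the total error over all tasks, regardless of $d$, $n$ and $T$.

For example, consider halfspaces on $\{\pm 1\}^d$ whose weight vectors are integral, polynomially bounded, and contained in a common subspace of fixed dimension $k$. Here $\gamma = 1/\poly(d)$. With $O(k/\epsilon)$ examples per task, the running time drops from exponential in $d$ to $d^{O(\log d)} \poly(1/\epsilon)$.

The quantity $M$ stays quasi-polynomial in $1/\gamma$ for polylogarithmic $k$, and it is polynomial when $k$ and $\beta$ are fixed. In the metalearning model, $k+1$ examples per training task are enough (Corollary~\ref{cor:meta}). The algorithm also handles, without any change, a representation computed by a ReLU network of constant depth and polylogarithmic width (Corollary~\ref{cor:relu}).

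We do not obtain polynomial time in general. The number of tasks that we need is also quasi-polynomial, whereas exhaustive search needs only polynomially many. Our classifiers are improper and the labels are noiseless. Proposition~\ref{prop:barrier} gives a reason for the first limitation: improving our main subroutine for $k=2$ would improve the best known bound for learning an intersection of two halfspaces with a margin.

\subsection{Overview of our techniques}

Any $k+1$ vectors in $\R^k$ are linearly dependent, and no halfspace through the origin labels them by the signs of the dependency. So for any $k+1$ inputs, some labeling is produced by no task. Aliakbarpour et al.\ \cite{ABBSSU24} use such small obstructions to test candidate representations. We learn to name an impossible labeling directly. Any rule that excludes one labeling of every $k+1$ points leaves a class of VC dimension at most $k$, however complicated the rule is. The one-inclusion predictor \cite{HLW94} then has error $k/n$, provided that the sample obeys the rule. The idea of learning such a rule online and passing it to the one-inclusion predictor is due to Bousquet et al.\ \cite{BHMHY21}, who used it for a single task and without regard to running time.

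The main work is to learn the rule quickly. The data never show which labeling is impossible. We therefore score all $2^{k+1}$ labelings and require only that \emph{the observed labeling score above the average}. This constraint is linear in the scores, and it ensures that the labeling of lowest score is not the observed one. For $k=1$ and $\phi(x) = Bx$, the score $y_1y_2\, x_1^\top B^\top B x_2$ meets it.

For general $k$ we construct polynomial scores that meet it. The dependency among the vectors $\phi(x_i)$ may be ill-conditioned or not unique, so we work with a regularized inverse of their Gram matrix. The margin forces the true labeling to contradict a non-negligible entry in every significant column of this matrix. A polynomial of Newman \cite{Newman64} turns that one contradiction into a large multiplicative penalty, using degree only logarithmic in $1/\gamma$. Newman's construction was applied to intersections of halfspaces in \cite{BRS95,KOS04,KS08} and to ReLU networks in \cite{Telgarsky17}. Our polynomials appear only in the analysis. The algorithm is a Perceptron with the kernel used in \cite{SSS11}.

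\subsection{Roadmap}

Section~\ref{sec:prelim} introduces a measure of size for rational maps and recalls two classical tools. Section~\ref{sec:alg} states and analyzes the algorithm. Section~\ref{sec:con} lists the questions that remain.

\section{Preliminaries}\label{sec:prelim}

Throughout, $m := k+1$ and logarithms are to base two. We identify a tuple $X = (x_1, \dots, x_m) \in \calX^m$ with a vector of $\R^{dm}$, so $\twonorm{X}^2 \leq m$. A labeled tuple $(X,y) \in \calX^m \times \{\pm 1\}^m$ is \emph{admissible} if a single $v$ with $\twonorm{v} \leq 1$ satisfies \eqref{eq:margin} for all pairs $(x_i,y_i)$. Any $m$ examples from one task are admissible almost surely. For numbers $q_y$ indexed by $y \in \{\pm 1\}^m$, we write $\bar{q} := 2^{-m}\sum_y q_y$. The \emph{weight} of a polynomial is the sum of the absolute values of its coefficients. Running times count arithmetic operations. On rational inputs the bit complexity is polynomial in this count and the input length.

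A polynomial $f$ on $\R^d$ or $\R^{dm}$ can be written uniquely as $f(z) = \sum_j \inner{A_j}{z^{\otimes j}}$ with symmetric tensors $A_j$. Define
\[
\pnorm{f} := \sum_j (2m)^{j/2} \twonorm{A_j},
\]
where $\twonorm{A_j}$ is the Euclidean norm of the entries. This is a norm with $\pnorm{1} = 1$. It satisfies $\pnorm{fg} \leq \pnorm{f}\pnorm{g}$, because symmetrization is an orthogonal projection. It is unchanged when a polynomial in $x$ is regarded as a function of one block $x_i$ of $X$.

\begin{definition}[Size]
A map $g$ from $\calX$ or $\calX^m$ to $\R^r$ has \emph{size at most $S$} if $g = (N_1, \dots, N_r)/D$, where $N_1, \dots, N_r, D$ are polynomials of $\star$-norm at most $S$ and $D \geq 1$ on the domain.
\end{definition}

Since $\pnorm{D} \geq D(0)$, we always have $S \geq 1$. A linear map of operator norm at most one has size at most $\sqrt{2m}$, whatever the value of $d$.

\begin{lemma}\label{lem:size}
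Let $g = N/D$ and $g' = N'/D'$ have size at most $S$ and $S'$.
\begin{enumerate}
\item The concatenation $(g,g')$ has size at most $SS'$.
\item If $F$ is a polynomial of degree at most $\Delta$ and weight at most $W$, then $D^\Delta F(N/D)$ is a polynomial of $\star$-norm at most $WS^\Delta$.
\item If $F$ and $G$ are two such polynomials and $G \geq 1$ on the range of $g$, then $F(g)/G(g)$ has size at most $WS^\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, use the denominator $DD'$. For the second, each monomial of $F$ becomes a product of $\Delta$ factors from $\{N_1, \dots, N_r, D\}$. For the third, multiply numerator and denominator by $D^\Delta \geq 1$.
\end{proof}

The next lemma is a standard form of Newman's construction \cite{Newman64,BRS95}.

\begin{lemma}\label{lem:newman}
For positive integers $J$ and $b$, let $p_{J,b}(s) := \prod_{l=0}^{J} (s+2^{-l})^{2b}$, and let $\Delta = 2b(J+1)$ be its degree. The polynomial $p = p_{J,b}$ has weight at most $2^\Delta$, and
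\begin{enumerate}
\item for $0 \leq s \leq 1$, we have $0 \leq p(-s) \leq p(s)$ and $2^{-J\Delta} \leq p(s) \leq 2^\Delta$;
\item for $2^{-J} \leq s \leq 1$, we have $p(-s) \leq 9^{-b} p(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The weight equals $p(1)$. The first claim follows from $|2^{-l}-s| \leq 2^{-l}+s$ and $2^{-J} \leq 2^{-l}+s \leq 2$. For the second, choose $l \in \{0, \dots, J\}$ with $2^{-l} \leq s \leq 2^{1-l}$. For this $l$ we have $|2^{-l}-s| \leq \frac13 (2^{-l}+s)$.
\end{proof}

Finally, let $Z$ be a finite set and $\calH \subseteq \{\pm 1\}^Z$. The \emph{one-inclusion graph} of $\calH$ joins two labelings when they differ at exactly one point.

\begin{fact}[\cite{Sauer72,HLW94}]\label{fact:oig}
If $\calH$ has VC dimension at most $k$, then $|\calH| \leq (|Z|+1)^k$, and its one-inclusion graph has an orientation with all out-degrees at most $k$. Such an orientation can be computed in time $\poly(|\calH|, |Z|)$.
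\end{fact}

\section{Algorithms and Performance Guarantees}\label{sec:alg}

A \emph{rule} is a function $r: \calX^m \to \{\pm 1\}^m$. It \emph{excludes} the labeled tuple $(X,y)$ if $r(X) = y$. The algorithm keeps a list $\calL$ of labeled tuples, which defines the rule
\begin{equation}\label{eq:rule}
r_{\calL}(X) := \mathop{\arg\min}_{y \in \{\pm 1\}^m} \ \sum_{(X',y') \in \calL:\ y'=y} \kappa(X,X'),
\qquad
\kappa(X,X') := \frac{1}{1 - \inner{X}{X'}/(2m)}.
\end{equation}
Ties are broken lexicographically.

For a rule $r$ and a finite set $Z \subset \calX$, let $\calH_r(Z)$ consist of the labelings of $Z$ under which $r$ excludes no ordered tuple of $m$ distinct points of $Z$. No set of $m$ points is shattered, so $\calH_r(Z)$ has VC dimension at most $k$. Fix an orientation as in Fact~\ref{fact:oig}, computed deterministically from $r$ and the set $Z$.

Given $r$ and a sample $U$ from a task, the predictor $h_{r,U}$ labels a point $x$ as follows. If $x$ occurs in $U$, it returns the label seen there. Otherwise, let $Z$ consist of $x$ and the points of $U$. At most two members of $\calH_r(Z)$ agree with $U$.
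\begin{itemize}
\item If there is none, it returns $+1$.
\item If there is one, it returns the value of that member at $x$.
\item If there are two, they form an edge, and it returns the value at $x$ of the member to which the edge points.
\end{itemize}

\begin{algorithm}[ht]
\caption{Multitask learning by excluded labelings}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE The dimension $k$ and a sample size $n \geq k+1$.
\STATE Let $\calL$ be the empty list.
\FOR{$t = 1, \dots, T$}
\STATE Draw $n$ examples from $\calD_t$, and let $U_t$ be the first $n-1$ of them.
\STATE Set $r_t := r_{\calL}$ and output $h_t := h_{r_t,U_t}$.
\STATE If $r_t$ excludes some ordered tuple of $m$ of the $n$ examples with distinct inputs, append one such labeled tuple to $\calL$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm does not use $\gamma$, $\beta$ or the form of $\phi$. We call it an \emph{update} when an admissible tuple excluded by the current rule is appended to $\calL$.

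\subsection{The number of updates}

We begin with the Perceptron argument of \cite{Novikoff62}, applied to scores measured against their average.

\begin{lemma}\label{lem:perceptron}
Suppose there are polynomials $Q_y$ on $\R^{dm}$, one for each $y \in \{\pm 1\}^m$, such that
\begin{equation}\label{eq:gap}
Q_y(X) - \bar{Q}(X) \geq 1 \qquad \text{for every admissible } (X,y).
\end{equation}
Then any sequence of updates starting from the empty list has length at most $2\sum_y \pnorm{Q_y}^2$.
\end{lemma}
\begin{proof}
Let $\Phi(X) := \big((2m)^{-j/2} X^{\otimes j}\big)_{j \geq 0}$. Summing a geometric series gives $\inner{\Phi(X)}{\Phi(X')} = \kappa(X,X')$, and hence $\twonorm{\Phi(X)}^2 \leq 2$. Each $Q_y$ equals $\inner{\theta_y}{\Phi(\cdot)}$ for a vector $\theta_y$ with $\twonorm{\theta_y} \leq \pnorm{Q_y}$. Let $(e_y)$ be the standard basis of $\R^{2^m}$, and set
\[
\psi(X,y) := (e_y - 2^{-m}\mathbf{1}) \otimes \Phi(X), \qquad
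\theta^* := \sum_y e_y \otimes \theta_y, \qquad
\theta := \sum_{(X',y') \in \calL} \psi(X',y').
\]
Then $\twonorm{\psi(X,y)}^2 \leq 2$. For admissible $(X,y)$, condition \eqref{eq:gap} says that $\inner{\theta^*}{\psi(X,y)} \geq 1$. Moreover,
\[
\inner{\theta}{\psi(X,y)} = \sum_{(X',y') \in \calL} \big(\mathbf{1}[y'=y] - 2^{-m}\big)\, \kappa(X,X').
\]
This is the objective in \eqref{eq:rule} at $y$ minus its average over all labelings, so it is non-positive when $y = r_{\calL}(X)$. Thus an update increases $\twonorm{\theta}^2$ by at most $2$ and increases $\inner{\theta^*}{\theta}$ by at least $1$. After $u$ updates, Cauchy--Schwarz gives $u \leq \twonorm{\theta^*}\sqrt{2u}$.
\end{proof}

We now construct the polynomials $Q_y$. Fix the parameters
\begin{equation}\label{eq:params}
L := \lceil \log(4m\beta) \rceil, \qquad
\eta := 2^{-L}, \qquad
\tau := \frac{\gamma^2\eta^2}{4}, \qquad
E := 2km(3L+1).
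\end{equation}
Note that $\eta \leq 1/(4m\beta) \leq 1/8$ and $E \geq 2m$. For $X \in \calX^m$, let $K$ be the $m \times m$ Gram matrix with entries $K_{ij} = \inner{\phi(x_i)}{\phi(x_j)}$, and let
\[
P = P(X) := \tau(\tau I + K)^{-1}.
\]
The columns of $P$ are approximate linear dependencies among the vectors $\phi(x_i)$. Call an index $j$ \emph{heavy} if $P_{jj} \geq \eta^2$.

\begin{lemma}\label{lem:dependency}
All entries of $P$ lie in $[-1,1]$, and $P_{jj} \geq 1/m$ for some $j$. If $(X,y)$ is admissible, then for every heavy $j$ there is $i \neq j$ with $y_iy_jP_{ij} \leq -\eta^3$.
\end{lemma}
\begin{proof}
We have $0 \preceq P \preceq I$, which bounds the entries. Since $K$ has rank at most $k < m$, the matrix $P$ has an eigenvalue equal to $1$, and its trace is at least $1$.

From $KP = \tau(I-P)$ we get $PKP = \tau(P - P^2) \preceq \tau P$. For heavy $j$ it follows that
\[
\Big\lVert \sum_i P_{ij}\,\phi(x_i) \Big\rVert_2 = \sqrt{(PKP)_{jj}} \leq \frac{\gamma\eta}{2}\sqrt{P_{jj}} \leq \frac{\gamma}{2}P_{jj}.
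\]
Let $v$ witness admissibility, and put $f_i := y_i\inner{v}{\phi(x_i)} \in [\gamma, \beta\gamma]$. Taking the inner product with $y_jv$ yields
\[
P_{jj}f_j + \sum_{i \neq j} y_iy_jP_{ij}f_i \leq \frac{\gamma}{2}P_{jj}.
\]
Since $f_j \geq \gamma$, the sum over $i \neq j$ is at most $-\gamma\eta^2/2$. One of its $k$ terms is therefore at most $-\gamma\eta^2/(2k)$. Dividing that term by $f_i \leq \beta\gamma$ gives $y_iy_jP_{ij} \leq -\eta^2/(2k\beta) \leq -\eta^3$.
\end{proof}

The next lemma turns these sign violations into a gap from the average. The violated entry may lie anywhere in $[-1,-\eta^3]$, and nothing is known about the columns that are not heavy.

\begin{lemma}\label{lem:score}
There are polynomials $F_y$ in the entries of an $m \times m$ matrix, of degree at most $5E$ and weight at most $\eta^{-8E}$, such that $F_y(P(X)) - \bar{F}(P(X)) \geq 1$ for every admissible $(X,y)$.
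\end{lemma}
\begin{proof}
Let $p := p_{3L,m}$, which has degree $E/k$. Define
\[
R_{y,j} := P_{jj}^{4E} \prod_{i \neq j} p(y_iy_jP_{ij}), \qquad
R_y := \sum_{j=1}^m R_{y,j}, \qquad
C_j := P_{jj}^{4E} \prod_{i \neq j} p(|P_{ij}|).
\]
Every $R_{y,j}$ is non-negative. For each $j$, some labeling attains $R_{y,j} = C_j$: take $y_j = 1$ and let $y_i$ be the sign of $P_{ij}$. Hence
\begin{equation}\label{eq:avg}
\bar{R} \geq 2^{-m} \sum_{j \text{ heavy}} C_j .
\end{equation}
By Lemma~\ref{lem:dependency}, some $j$ has $P_{jj} \geq 1/m \geq \eta$, and this $j$ is heavy. By Lemma~\ref{lem:newman}, each $p(|P_{ij}|)$ is at least $\eta^{3E/k}$. Therefore
\begin{equation}\label{eq:mass}
\sum_{j \text{ heavy}} C_j \geq \eta^{7E}.
\end{equation}

Now let $(X,y)$ be admissible. If $j$ is heavy, then no factor of $R_{y,j}$ exceeds the corresponding factor of $C_j$. By Lemmas~\ref{lem:dependency} and~\ref{lem:newman}, one factor is smaller by a ratio of at least $9^{m}$. As $m \geq 2$, this gives
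\[
R_{y,j} \leq 9^{-m}C_j \leq 2^{-m-2}C_j .
\]
If $j$ is not heavy, then $R_{y,j} \leq \eta^{8E}2^E \leq 4^{-E}\eta^{7E}$. Since $E \geq 2m$, such indices contribute at most $m4^{-E}\eta^{7E} \leq 2^{-m-2}\eta^{7E}$ in total. Combining these bounds with \eqref{eq:avg} and \eqref{eq:mass},
\[
\bar{R} - R_y \ \geq\ 3 \cdot 2^{-m-2} \sum_{j \text{ heavy}} C_j - 2^{-m-2}\eta^{7E} \ \geq\ 2^{-m-1}\eta^{7E}.
\]
Set $F_y := -2^{m+1}\eta^{-7E}R_y$. Its degree is at most $4E+E$. Its weight is at most $2^{m+1}\eta^{-7E} \cdot m2^E \leq 8^E\eta^{-7E} \leq \eta^{-8E}$.
\end{proof}

It remains to express these scores as polynomials in the inputs.

\begin{lemma}\label{lem:inverse}
If $\phi$ has size at most $S$, then $X \mapsto P(X)$ has size at most $(m^2S^2/\tau)^m$.
\end{lemma}
\begin{proof}
Write $\phi = N/D$ and $D_i := D(x_i)$. Consider the matrix $G$ with polynomial entries
\[
G_{ij} := D_iD_j(\tau I + K)_{ij} = \inner{N(x_i)}{N(x_j)} + \tau D_i^2\,\mathbf{1}[i=j].
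\]
Each entry has $\star$-norm at most $(k+\tau)S^2 \leq mS^2$. By Cramer's rule,
\[
P_{ij} = \frac{\tau D_iD_j\,\mathrm{adj}(G)_{ij}}{\det G}.
\]
Expanding the determinants shows that the numerator and denominator have $\star$-norm at most $m!\,(mS^2)^m \leq (m^2S^2)^m$. On $\calX^m$ we have $\det G = \det(\tau I+K)\prod_i D_i^2 \geq \tau^m$. Dividing the numerators and the denominator by $\tau^m$ proves the claim.
\end{proof}

\begin{proposition}\label{prop:updates}
If $\phi$ has size at most $S$, then any sequence of updates starting from the empty list has length at most
\begin{equation}\label{eq:M}
M := 2^{m+1}\,\eta^{-16E}\,(m^2S^2/\tau)^{10mE} = (2kS/\gamma)^{O(k^3\log(2k\beta))}.
\end{equation}
\end{proposition}
\begin{proof}
Write $P = N'/D'$ as in Lemma~\ref{lem:inverse}, and let $Q_y := (D')^{5E}F_y(N'/D')$. The multiplier $(D')^{5E}$ is at least $1$ and does not depend on $y$, so Lemma~\ref{lem:score} gives \eqref{eq:gap}. By Lemma~\ref{lem:size}, $Q_y$ is a polynomial with $\pnorm{Q_y} \leq \eta^{-8E}(m^2S^2/\tau)^{5mE}$. Lemma~\ref{lem:perceptron} now gives the first expression in \eqref{eq:M}. The second follows from \eqref{eq:params} and $\beta \leq 1/\gamma$.
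\end{proof}

\subsection{Learning guarantees}

The error of the predictor is controlled by the probability of an update. We use the leave-one-out argument of \cite{HLW94}.

\begin{lemma}\label{lem:predict}
Fix a rule $r$ and a task $\calD$ satisfying \eqref{eq:margin}. Draw $n$ examples from $\calD$, and let $U$ be the first $n-1$. Let $V$ be the event that $r$ excludes an ordered tuple of $m$ of the $n$ examples with distinct inputs. Then
\[
\E[\err_{\calD}(h_{r,U})] \leq \frac{k}{n} + \Pr(V).
\]
\end{lemma}
\begin{proof}
Call $i \in \{1, \dots, n\}$ \emph{wrong} if the predictor built from the other $n-1$ examples errs on the $i$-th. The predictor ignores the order of its sample, so the left-hand side equals the expected fraction of wrong indices. It suffices to show that at most $k$ indices are wrong when $V$ does not occur.

Let $Z$ be the set of inputs among the $n$ examples. By \eqref{eq:margin}, the label is a function of the input, so the examples define a labeling $y^*$ of $Z$. If $V$ does not occur, then $y^* \in \calH_r(Z)$. An index whose input is repeated is never wrong. For any other index $i$, the predictor works with the same set $Z$ and the same orientation. It can err only if an edge in direction $x_i$ points away from $y^*$. There are at most $k$ such edges.
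\end{proof}

\begin{theorem}\label{thm:main}
Let $\phi$ have size at most $S$, let $\calD_1, \dots, \calD_T$ have margin $\gamma$ and spread $\beta$ over $\phi$, and let $M$ be as in \eqref{eq:M}. Then Algorithm~\ref{alg:main} satisfies
\[
\frac{1}{T}\sum_{t=1}^T \E[\err_{\calD_t}(h_t)] \leq \frac{k}{n} + \frac{M}{T}.
\]
Processing a task and evaluating $h_t$ at a point each take time $\poly(M, n^k, d)$.
\end{theorem}
\begin{proof}
The rule $r_t$ is independent of the examples of task $t$. By Lemma~\ref{lem:predict}, applied conditionally on $r_t$, the expected error of $h_t$ is at most $k/n$ plus the probability of an update at task $t$. These probabilities sum to the expected number of updates, which is at most $M$ by Proposition~\ref{prop:updates}.

The list $\calL$ has at most $M$ entries and $2^m \leq M$, so \eqref{eq:rule} can be evaluated in time $\poly(M,d)$. Processing a task takes at most $n^m$ such evaluations.

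To make a prediction, we list $\calH_r(Z)$ by adding the points of $Z$ one at a time, in lexicographic order. Every member of $\calH_r(Z' \cup \{z\})$ restricts to a member of $\calH_r(Z')$. It is therefore enough to test the two extensions of each current labeling against all tuples. By Fact~\ref{fact:oig}, no list has more than $(n+1)^k$ members, and the final graph can be oriented in time $\poly(n^k)$.
\end{proof}

\begin{corollary}\label{cor:linear}
Let $\phi(x) = Bx$, where $B \in \R^{k \times d}$ has operator norm at most one. Then Theorem~\ref{thm:main} holds with
\[
M = (2k/\gamma)^{O(k^3\log(2k\beta))} \leq \exp\big(O(k^3\log^2(2k/\gamma))\big).
\]
In particular, for $\epsilon \in (0,1)$, the average error is at most $\epsilon$ when $n = \lceil 2k/\epsilon \rceil$ and $T \geq 2M/\epsilon$.
\end{corollary}
\begin{proof}
Take $S = \sqrt{2m}$.
\end{proof}

In \emph{metalearning}, tasks are drawn independently from an unknown distribution over tasks. The learner sees a few examples from each training task and is then evaluated on a fresh task \cite{Baxter00,ABBSSU24}. Since an update involves only $m$ examples, the training tasks can be very small.

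\begin{corollary}\label{cor:meta}
Let $\phi$ and $M$ be as in Theorem~\ref{thm:main}, and consider any distribution over tasks with margin $\gamma$ and spread $\beta$ over $\phi$. Let $\epsilon \in (0,1)$ and $n = \lceil 2k/\epsilon \rceil$. From $T = \lceil 2n^{k+1}M/\epsilon \rceil$ training tasks with $k+1$ examples each, one can compute in time $\poly(T,d)$ a rule $r$ such that
\[
\E[\err_{\calD}(h_{r,U})] \leq \epsilon,
\]
where $\calD$ is a fresh task and $U$ consists of $n-1$ examples from it.
\end{corollary}
\begin{proof}
Process the training tuples in order, appending each to $\calL$ if the current rule excludes it. Let $r_t$ be the rule held before the $t$-th tuple, and output $r := r_t$ for a uniformly random $t$.

For a rule $r'$, let $u(r')$ be the probability that it excludes a fresh tuple from a fresh task. The sum $\sum_t \E[u(r_t)]$ is the expected number of updates, so $\E[u(r)] \leq M/T$. A union bound over ordered tuples shows that the event $V$ of Lemma~\ref{lem:predict} has probability at most $n^m M/T \leq \epsilon/2$. That lemma completes the proof.
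\end{proof}

Affine halfspaces are handled by appending a constant coordinate to $\phi$ and rescaling. Corollary~\ref{cor:meta} then uses $k+2$ examples per training task. This is the number that \cite{ABBSSU24} identify as the minimum for distribution-free metalearning without a margin assumption.

\subsection{Extension to ReLU representations}

The analysis uses nothing about $\phi$ beyond its size. It therefore covers any map with a good rational approximation, and ReLU networks are known to have one \cite{Telgarsky17}. We need a bound on the norm of the approximation as well as its degree, so we give the calculation. Let $\sigma(s) = \max\{s,0\}$ act on each coordinate, and consider
\begin{equation}\label{eq:net}
\phi(x) = B_{H+1}\,\sigma\big(B_H \cdots \sigma(B_1x)\cdots\big),
\end{equation}
where $H \geq 1$, and each $B_l$ has at most $w$ rows and operator norm at most one.

\begin{corollary}\label{cor:relu}
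Let $\phi$ be as in \eqref{eq:net}, and let $J := \lceil \log(2Hw/\gamma) \rceil$. For tasks with margin $\gamma$ over $\phi$, the conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor:meta} hold with
\[
\log M \leq k^3J^2\,(CwJ^2)^H,
\]
where $C$ is an absolute constant.
\end{corollary}
\begin{proof}
Let $q := p_{J,J}$, which has degree $\Delta = 2J(J+1)$, and put
\[
\tilde{\sigma}(s) := \frac{s\,q(s)}{q(s)+q(-s)}.
\]
For $|s| \leq 1$, Lemma~\ref{lem:newman} gives $|\tilde{\sigma}(s)| \leq |s|$ and
\[
|\tilde{\sigma}(s) - \sigma(s)| = \frac{|s|\,q(-|s|)}{q(s)+q(-s)} \leq \max\{2^{-J}, 9^{-J}\} = 2^{-J}.
\]
Let $\tilde{\phi}$ be the network \eqref{eq:net} with $\tilde{\sigma}$ in place of $\sigma$. All its layers take values in the unit ball. Each layer of $\phi$ is $1$-Lipschitz, so the errors of the layers add up, and
\[
\twonorm{\tilde{\phi}(x) - \phi(x)} \leq H\sqrt{w}\,2^{-J} \leq \gamma/2 .
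\]
Hence every task has margin $\gamma/2$ and spread $2/\gamma$ over $\tilde{\phi}$.

We now bound the size of $\tilde{\phi}$. Multiply the numerator and denominator of $\tilde{\sigma}$ by $2^{J\Delta}$. The denominator is then at least $1$ on $[-1,1]$, and both polynomials have degree at most $\Delta+1$ and weight at most $W := 2^{J\Delta+\Delta+1}$.

Let $S_l$ bound the size of the vector obtained just after $B_l$ is applied, starting from $S_1 = \sqrt{2m}$. By Lemma~\ref{lem:size}, applying $\tilde{\sigma}$ to all its coordinates gives a vector of size at most $(WS_l^{\Delta+1})^w$. The rows of $B_{l+1}$ have $\ell_1$-norm at most $\sqrt{w}$, so we may take $S_{l+1} = \sqrt{w}\,(WS_l^{\Delta+1})^w$. Thus
\[
\log S_{l+1} \leq O(wJ^2)\,(J + \log S_l).
\]
Since $k \leq w$, we have $\log S_1 = O(J)$, and hence $\log S_{H+1} \leq J\,(O(wJ^2))^H$. Now apply Theorem~\ref{thm:main} and Corollary~\ref{cor:meta} to $\tilde{\phi}$.
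\end{proof}

\subsection{The dependence on the margin}

For a linear representation of fixed dimension, Proposition~\ref{prop:updates} bounds the number of updates by $(1/\gamma)^{O(\log(1/\gamma))}$. Klivans and Servedio \cite{KS08} obtained a bound of the same form for learning an intersection of two halfspaces with margin $\gamma$. To our knowledge theirs is still the best dimension-free bound under arbitrary distributions; see \cite{DMRT25,PV26} for recent work. Any better method for learning rules would improve it.

\begin{proposition}\label{prop:barrier}
Let $k=2$. Suppose an algorithm maintains a rule, and changes it only when given an admissible tuple that the rule excludes. Suppose that this can happen at most $M(\gamma)$ times for any linear $\phi$ of operator norm at most one, with margin $\gamma$ and spread $1/\gamma$. Then an intersection of two homogeneous halfspaces can be learned online with at most $M(\gamma/8)$ mistakes, on points of $\calX$ at distance at least $\gamma$ from both hyperplanes. Each round uses one evaluation of the rule and at most one change.
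\end{proposition}
\begin{proof}
Let $u_1, u_2$ be the unit normals. Write $f_i = \inner{u_i}{x}$, so that $|f_i| \geq \gamma$, and $x$ is inside exactly when $f_1, f_2 > 0$. On $\R^{d+2}$ consider
\[
\phi(x,s_1,s_2) := \tfrac12\big(s_1 - \inner{u_1}{x},\ s_2 - \inner{u_2}{x}\big),
\]
which has operator norm at most one. Given $x$, form the triple $X = ((0,1,0), (0,0,1), (x,0,0))$. Its images under $\phi$ are $(\frac12,0)$, $(0,\frac12)$ and $-\frac12(f_1,f_2)$. Let $y := r(X)$, and predict ``inside'' exactly when $y_1=y_2=y_3$.

Suppose this prediction is wrong. We claim that $-y_3y_if_i \geq \gamma$ for some $i \in \{1,2\}$. If $y$ is constant, then $x$ is outside, and we take $i$ with $f_i \leq -\gamma$. Otherwise $x$ is inside, and we take $i$ with $y_i = -y_3$.

Define $v \in \R^2$ by $v_i = y_i/2$ and $v_{3-i} = \gamma y_{3-i}/4$. This vector has norm at most one and realizes $y$ on the three images with margin at least $\gamma/8$. So $(X,y)$ is admissible with margin $\gamma/8$, it is excluded by $r$, and we pass it to the algorithm. This can happen at most $M(\gamma/8)$ times.
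\end{proof}

Proposition~\ref{prop:barrier} concerns rules on $k+1$ points. It is not a lower bound for all multitask learners.

\section{Conclusion and Open Questions}\label{sec:con}

Under arbitrary input distributions with a margin, a shared linear representation can be exploited in quasi-polynomial time, with the same error rate per task as if it were known. The same holds for small ReLU networks. The tasks need to share only a rule that excludes one labeling of every $k+1$ points, and learning such a rule reduces to linear classification.

The main question left is whether polynomial time is possible for fixed $k \geq 2$ with no bound on the spread. By Proposition~\ref{prop:barrier}, a positive answer must either use more than rules on $k+1$ points or make progress on intersections of two halfspaces. It would also be useful to know whether polynomially many tasks suffice in quasi-polynomial time, and whether the exponent $k^3$ can be lowered. Finally, our update bound requires every stored tuple to be admissible. Can the approach tolerate noisy labels, or a constant fraction of tasks that do not share the representation?

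\end{document}
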